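# The best guaranteed intermediate efficiency of weighted goodness-of-fit statistics against monotone alternatives is one half

Claude

*Autonomous unpublished manuscript*

*Abstract*: This paper asks how much of the efficiency of the Neyman–Pearson test a weighted goodness-of-fit statistic can be sure to retain when the likelihood ratio is only known to be monotone. We show that the best possible guarantee is one half. First, we construct an omnibus integral statistic without tuning parameters. At levels tending to 0 faster than every power of $n$, it is consistent against each sequence of monotone alternatives against which the Neyman–Pearson test based on $cn$ observations, $c<1/2$, is consistent. No condition is imposed on the tails of the alternatives or on their distance from the null hypothesis. Second, at levels tending to 0 subexponentially, no weighted integral or supremum statistic guarantees more, and neither does any nondecreasing function of a fixed number of them. This remains true when the weights depend on the sample size and the level. We also compute the efficiency of the new test for square integrable directions and for power tails, and we identify the optimal quadratic weight. Zhang's statistics $Z_A$ and $Z_C$ have this weight. Nevertheless, at superpolynomially small levels their efficiency is 0 against contaminating densities bounded away from 0 and infinity.

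## 1. Introduction

Since Anderson and Darling (1952), weights have been attached to the empirical process to make tests of fit sensitive to the tails. Later proposals include the statistics of Borovkov and Sycheva (1968), Berk and Jones (1979), Zhang (2002), Einmahl and McKeague (2003), Donoho and Jin (2004), and Jager and Wellner (2007). Many of them share the same detection boundary, so a finer criterion is needed to choose among them.

Ćmiel, Inglot and Ledwina (2019) proposed to use the intermediate efficiency of Kallenberg (1983), in the pathwise form of Inglot, Ledwina and Ćmiel (2019). For testing uniformity against $t+\theta A(t)$, $\theta\to0$, they proved that a truncated Eicker–Jaeschke statistic is, under a tail condition, never less efficient than the Kolmogorov–Smirnov statistic. They also proved that the integral Anderson–Darling statistic can be better or worse than both.

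Let $a=A'\in L_2(0,1)$. Under the conditions of their paper and of Inglot (2019), the efficiencies of the Kolmogorov–Smirnov, Eicker–Jaeschke and Anderson–Darling tests with respect to the Neyman–Pearson (NP) test are, respectively,
$$
\frac{4\|A\|_\infty^2}{\|a\|_2^2},\qquad
\frac1{\|a\|_2^2}\sup_t\frac{A^2(t)}{t(1-t)},\qquad
\frac2{\|a\|_2^2}\int_0^1\frac{A^2(t)}{t(1-t)}\,dt. \tag{1.1}
$$
For the Lehmann direction $A(t)=t^\delta-t$ all three tend to 0 as $\delta\downarrow1/2$. So none of these tests gives any guarantee, even when the likelihood ratio is monotone.

This raises a question in the spirit of Hodges and Lehmann (1956) and Chernoff and Savage (1958). Can a weighted statistic be so well balanced that its efficiency is bounded below over all monotone alternatives, whatever their tails? If so, what is the best bound?

We prove that the best bound is $1/2$. Theorem 1 shows that it is attained by one explicit statistic $\mathcal H_n$, for arbitrary sequences of monotone alternatives, provided that the levels decrease faster than every power of $n$. Theorem 3 shows that at intermediate levels it cannot be exceeded. That theorem covers all statistics cited above and their monotone combinations, with any nonrandom weights and truncations.

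The closest optimality results are of two kinds. Borovkov and Sycheva (1968) and Berk and Jones (1979) compare a test with weighted supremum statistics only. Gregory (1980) and Nikitin (1995, Chapter 6) match the weight of an integral statistic to one given direction. Here the competitor is the NP test, and the bound holds for a whole nonparametric class.

Locally, the constant $1/2$ is the ratio of the constant 2 in the reversed Hardy inequality for monotone functions (Renaud, 1986) to the constant 4 in Hardy's inequality. Proposition 1 is a counterpart of this pair of inequalities for the Kullback–Leibler information. Its proof uses the classical field method of the calculus of variations.

Section 2 fixes the setting. Section 3 introduces $\mathcal H_n$ and studies it under the null hypothesis, and Section 4 gives its efficiency. Section 5 contains the upper bound. Section 6 treats the optimal weight and Zhang's statistics, and Section 7 is a discussion. The proofs are in the Appendix.

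## 2. Testing problem and guaranteed efficiency

Let $U_1,\dots,U_n$ be independent observations with a continuous distribution function $F$ on $[0,1]$. Their order statistics are $U_{(i)}$ and their empirical distribution function is $\hat F_n$. We test $\mathbb H_0:F(t)\equiv t$, and write $P_0$ for the null law.

We call $F$ *monotone* if it has a monotone density $f$, that is, if $F$ is concave or convex. After the probability integral transformation, this covers the Lehmann alternatives and the shifts of a positive log-concave density. It also covers all mixtures of such shifts of one sign, including sparse normal mixtures with parameters depending on $n$.

Given a fixed alternative $F_1$, we put $A(t)=F_1(t)-t$, $a=A'$ and
$$
F_\theta(t)=t+\theta A(t),\qquad 0<\theta\le1. \tag{2.1}
$$
Up to a constant factor, every nonzero Lipschitz function vanishing at 0 and 1 is such a *direction* $A$. Its *profile* is $A^*(y)=A(t)/\sqrt{t(1-t)}$, regarded as a function of $y=\operatorname{logit}t=\log\{t/(1-t)\}$.

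If $a\in L_2$, then $A^*(\pm\infty)=0$ and $a^2dt=\{(A^*)'-\frac12\tanh(y/2)A^*\}^2dy$. Integration by parts gives the first of the identities
$$
\|a\|_2^2=\|A^*\|_*^2:=\int_{\mathbb R}\Big\{(A^*)'^2+\tfrac14(A^*)^2\Big\}dy,
\qquad
\int_0^1\frac{A^2(t)}{t^2(1-t)^2}dt=\int_{\mathbb R}(A^*)^2dy. \tag{2.2}
$$

Throughout, $\ell=\log(1/\alpha)$ and $\ell_n=\log(1/\alpha_n)$. Levels $\alpha_n$ are *intermediate* if $\ell_n\to\infty$ and $\ell_n/n\to0$. The level $\alpha$ test based on a statistic $\mathcal T_n$ rejects when $\mathcal T_n$ exceeds the smallest $x$ with $P_0(\mathcal T_n>x)\le\alpha$.

Let $N_{\mathcal T}(\alpha,\beta,F)$ be the smallest sample size from which on the power of this test under $F$ is at least $\beta$. Let $N_*(\alpha,\beta,F)$ be the same quantity for the NP test against $F$. The power of the NP test based on $m$ observations is denoted by $\beta_*(m,\alpha,F)$.

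The efficiency of $\mathcal T_n$ is the limit of $N_*/N_{\mathcal T}$. For arbitrary tails this limit need not exist, so we formulate guarantees as follows.

**Definition 1.** A sequence of level $\alpha_n$ tests *guarantees efficiency* $e$ over a class of sequences of alternatives if the following holds for every $c\in(0,e)$ and every $\{F_n\}$ in the class. If $\beta_*(\lfloor cn\rfloor,\alpha_n,F_n)\to1$, then the power under $F_n$ of the test based on $n$ observations tends to 1.

Put $K(F)=\int_0^1f\log f$, with $K(F)=\infty$ if $F$ has no density. By the data processing inequality, any test of level $\alpha$ and power $\beta$ based on $n$ observations satisfies
$$
nK(F)\ge\beta\ell-\log2. \tag{2.3}
$$
We also need a standard form of Stein's lemma.

**Lemma 1.** *Let $F$ and $\alpha$ vary so that $\ell\to\infty$, $0<K(F)<\infty$ and $\int f\log^2f=o(\ell K(F))$. Fix $\epsilon\in(0,1)$. Then $\beta_*(n,\alpha,F)\to1$ uniformly in $n\ge(1+\epsilon)\ell/K(F)$, and $\beta_*(n,\alpha,F)\to0$ uniformly in $n\le(1-\epsilon)\ell/K(F)$.*

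## 3. The statistic $\mathcal H_n$ and its deviations under $\mathbb H_0$

For $u\in[0,1]$, $t\in(0,1)$ and $z\le1$ let
$$
\operatorname{kl}(u,t)=u\log\frac ut+(1-u)\log\frac{1-u}{1-t},\qquad
\Lambda(z)=-\int_0^z\frac{\log(1-x)}x\,dx-z .
$$
Thus $\Lambda$ is the dilogarithm with its linear term removed. Define
$$
\Psi(u,t)=\operatorname{kl}(u,t)+\Big(\frac12-t\Big)\Big\{\Lambda\Big(\frac{t-u}t\Big)-\Lambda\Big(\frac{u-t}{1-t}\Big)\Big\}, \tag{3.1}
$$
$$
J(F)=\int_0^1\Psi(F(t),t)\,dt,\qquad \mathcal H_n=nJ(\hat F_n). \tag{3.2}
$$
The first term of (3.1) gives, up to a constant factor, the statistic of Einmahl and McKeague (2003). The second term is a correction in the tails.

We show in Section A.2 that $\Psi(t,t)=0$ and that $\Psi(u,t)$ increases strictly as $u$ moves away from $t$. We also show there that, for $a\in L_2$ and $\theta\to0$,
$$
J(F_\theta)\sim\frac{\theta^2}8\int_0^1\frac{A^2(t)}{t^2(1-t)^2}dt,\qquad K(F_\theta)\sim\frac{\theta^2}2\|a\|_2^2. \tag{3.3}
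$$
So the local weight of $\mathcal H_n$ is the square of the Anderson–Darling weight. The nonlinear form (3.1) is chosen to make the following inequalities hold exactly.

**Proposition 1.** *For every continuous $F$ we have $J(F)\le K(F)$. For every monotone $F$ we have $K(F)\le2J(F)$.*

The first inequality has a counterpart for the null distribution.

**Lemma 2.**

(i) *For all $n\ge1$ and $x\ge0$,*
$$
P_0(\mathcal H_n\ge x)\le6n^2(1+x)e^{-x}. \tag{3.4}
$$
(ii) *If $n\to\infty$, $x/\log n\to\infty$ and $x/n\to0$, then $-x^{-1}\log P_0(\mathcal H_n\ge x)\to1$.*

**Remark 1.** The test is omnibus. Under a fixed alternative $F$, Fatou's lemma gives $\liminf\mathcal H_n/n\ge J(F)>0$ almost surely. By (3.4), the critical value at a fixed level is $O(\log n)$.

## 4. Behavior of $\mathcal H_n$ under alternatives and its efficiency

**Lemma 3.** *Suppose that $F(t)\{1-F(t)\}\le B\{t(1-t)\}^\eta$ on $(0,1)$ for some $B\ge1$ and $\eta>0$. Then*
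$$
E_F\Big(\sqrt{\mathcal H_n}-\sqrt{nJ(F)}\Big)^2\le\frac{10}\eta\{1+\log(2nB)\}. \tag{4.1}
$$

For monotone alternatives a truncation argument removes the tail condition. This gives our first main result.

**Theorem 1.** *Let $\ell_n/\log n\to\infty$ and $0<c<1/2$. Let $\{F_n\}$ be any sequence of monotone alternatives such that $\beta_*(\lfloor cn\rfloor,\alpha_n,F_n)\to1$. Then the power under $F_n$ of the level $\alpha_n$ test based on $\mathcal H_n$ tends to 1.*

*Thus, at such levels, $\mathcal H_n$ guarantees efficiency $1/2$ over all sequences of monotone alternatives.*

**Remark 2.** The alternatives in Theorem 1 need not converge, and $K(F_n)$ may be infinite. The levels may decrease exponentially or faster. In particular, take a fixed monotone $F$ with $0<K(F)<\infty$, and $\ell_n=c'nK(F)$ with $0<c'<c$. It follows that the Bahadur efficiency of $\mathcal H_n$ under $F$, understood as a lower limit, is at least $1/2$.

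The next result gives sample sizes for any fixed power. It does not assume monotonicity.

**Theorem 2.** *Consider (2.1), where $F_1$ has a density $f_1\in L_p(0,1)$ for some $p>1$. Fix $\beta\in(0,1)$. If $\theta\to0$ and $\ell/\log(1/\theta)\to\infty$, then*
$$
N_{\mathcal H}(\alpha,\beta,F_\theta)\sim\frac\ell{J(F_\theta)},\qquad N_*(\alpha,\beta,F_\theta)\sim\frac\ell{K(F_\theta)}. \tag{4.2}
$$
*The efficiency $e_{\mathcal H}=\lim N_*/N_{\mathcal H}$ exists in the following cases.*

(i) *If $a\in L_2$, then*
$$
e_{\mathcal H}=\frac1{4\|a\|_2^2}\int_0^1\frac{A^2(t)}{t^2(1-t)^2}dt. \tag{4.3}
$$
(ii) *Suppose that $f_1$ is bounded on compact subsets of $(0,1)$. Suppose also that, for some $\delta\in(0,1/2]$, we have $t^{1-\delta}f_1(t)\to c_0$ and $t^{1-\delta}f_1(1-t)\to c_1$ as $t\to0$, where $0<c_0+c_1<\infty$. Then*
$$
e_{\mathcal H}=\tfrac12\,\delta^{-\delta/(1-\delta)}. \tag{4.4}
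$$

**Remark 3.** Formula (4.3) gives $3/4$ for the logistic shift direction $t(1-t)$ and $\pi^2/12$ for the direction $-t\log t$. It gives $1/2$ when $a$ is a step function with one jump.

Case (ii) contains the Lehmann contamination $F_1(t)=t^\delta$, $\delta\le1/2$, which violates the tail condition (5.3) of Ćmiel et al. (2019). There the Kolmogorov–Smirnov test has efficiency 0 (Inglot, 2019). In contrast, (4.4) equals 1 at $\delta=1/2$ and tends to $1/2$ as $\delta\to0$.

## 5. An upper bound for all weighted statistics

**Definition 2.** A statistic is of *sum type* or of *maximum type* if it equals, respectively,
$$
\sum_{i=1}^n\phi_{ni}(U_{(i)})\qquad\text{or}\qquad\max_{1\le i\le n}\phi_{ni}(U_{(i)}), \tag{5.1}
$$
where each $\phi_{ni}:(0,1)\to\mathbb R$ is a Borel function that is nonincreasing on $(0,(i-1)/n]$. A test belongs to the class $\mathbb W_R$ if its critical function is a coordinatewise nondecreasing function of at most $R$ such statistics.

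The condition says that an order statistic which is already too small does not weaken the evidence by becoming smaller. All functions in Definition 2 may depend on $n$ and on the level in an arbitrary way.

**Remark 4.** Let $D(u,t)$ vanish at $u=t$ and be nondecreasing as $u$ moves away from $t$. Examples are $q(t)|u-t|^p$, $q(t)\operatorname{kl}(u,t)$ and $\Psi(u,t)$, where $q\ge0$ is any weight. Assume that the expressions below are finite. For any measure $\mu$, the statistic $\int D(\hat F_n(t),t)\mu(dt)$ is of sum type: up to an additive constant, take
$$
\phi_{ni}(x)=\int\big(\mathbf 1\{x\le t\}-\mathbf 1\{\tfrac12\le t\}\big)\big\{D(\tfrac in,t)-D(\tfrac{i-1}n,t)\big\}\mu(dt).
$$
The statistic $\sup_tD(\hat F_n(t),t)$ is of maximum type: with $\sup\emptyset=0$, take
$$
\phi_{ni}(x)=\max\Big\{\sup_{x\le t\le i/n}D(\tfrac in,t),\ \sup_{(i-1)/n\le t<x}D(\tfrac{i-1}n,t)\Big\}.
$$

Hence $\mathbb W_1$ contains the test based on $\mathcal H_n$, all weighted tests of Ćmiel et al. (2019), higher criticism, and the Berk–Jones and Jager–Wellner tests. Directly from (5.1), it also contains Zhang's tests, Fisher's combination test and the average likelihood ratio of Walther (2011). Kuiper's test belongs to $\mathbb W_2$, and the test based on the smallest of the $p$-values of $R$ statistics (5.1) belongs to $\mathbb W_R$.

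Our second main result is the following.

**Theorem 3.** *For every $R\ge1$ and $c>1/2$ there are a constant $b_0>0$ and a finite set $\mathcal A$ of concave, piecewise linear directions with the following properties. Let $\{\alpha_n\}$ be any intermediate levels and let $\theta_n=\sqrt{b_0\ell_n/n}$.*

(i) *For every $A\in\mathcal A$ we have $\beta_*(\lfloor cn\rfloor,\alpha_n,t+\theta_nA)\to1$.*

(ii) *For every sequence of level $\alpha_n$ tests $\varphi_n\in\mathbb W_R$ we have $\min_{A\in\mathcal A}E_{t+\theta_nA}\,\varphi_n\to0$.*

Since $\mathcal A$ is finite, the power in (ii) tends to 0 along a subsequence for one fixed direction. In that direction $\liminf N_*/N_{\mathcal T}\le c$ for every $\beta\in(0,1)$. So the obstruction is already present for bounded densities.

The reason for the constant can be seen from (2.2). For suitable concave directions the two terms of $\|A^*\|_*^2$ are almost equal. A statistic (5.1) responds to the height of the profile at each point, but not to its slope. Stretching a periodic profile preserves the distribution of its heights and removes almost all of the first term.

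Theorem 1 requires $\ell_n/\log n\to\infty$. For square integrable directions, slower levels can be handled by truncating the range of $t$, as Ćmiel et al. (2019) did for the supremum statistic. Put
$$
\mathcal W_n(\kappa)=\frac n8\int_\kappa^{1-\kappa}\frac{\{\hat F_n(t)-t\}^2}{t^2(1-t)^2}dt .
$$

**Proposition 2.** *For any intermediate levels there is a sequence $\kappa_n\to0$ such that $\mathcal W_n(\kappa_n)$ guarantees efficiency $1/2$ over all sequences (2.1) with a fixed monotone $a\in L_2$ and $\theta_n\to0$.*

Theorems 1 and 3 and Proposition 2 together yield the following.

**Corollary 1.** *Fix $R\ge1$ and intermediate levels. The largest efficiency guaranteed by tests from $\mathbb W_R$ over the sequences of Proposition 2 is $1/2$. If also $\ell_n/\log n\to\infty$, then the same is true over all sequences of monotone alternatives, and the value $1/2$ is attained by $\mathcal H_n$.*

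## 6. On the optimal weight and Zhang's statistics

Consider a quadratic statistic $n\int(\hat F_n-t)^2d\mu$. Normalize $\mu$ so that the supremum of
$$
e_\mu(A)=\int A^2d\mu\Big/\|a\|_2^2
$$
over Lipschitz directions is 1. Then $e_\mu(A)$ is the efficiency predicted by the Gaussian approximation. The third formula in (1.1) is an example. Only one weight reaches the bound $1/2$.

**Proposition 3.** *Let $\mu$ be a Borel measure on $(0,1)$. Suppose that $e_\mu(A)\le1$ for all Lipschitz directions, and $e_\mu(A)\ge1/2$ for all concave ones among them. Then $\mu(dt)=dt/\{4t^2(1-t)^2\}$.*

Zhang (2002) introduced two statistics that rank among the most powerful in simulation studies; see also Guchenko (2026). Up to increasing affine transformations they are
$$
Z_A=\sum_{i=1}^n\frac{\operatorname{kl}(t_i,U_{(i)})}{t_i(1-t_i)},\qquad
Z_C=\sum_{i=1}^n\Big(\operatorname{logit}U_{(i)}-\log\frac{i-3/4}{n-i+1/4}\Big)^2,
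$$
where $t_i=(i-1/2)/n$. Expanding the summands to second order shows that both carry the weight of Proposition 3. However, their null tails are too heavy.

**Theorem 4.** *Consider (2.1) with $f_1$ bounded away from 0 and infinity, and with $\theta_n\in(0,1]$. Suppose that $\ell_n/\log n\to\infty$, $\ell_n\le n$ and $n\theta_n^2=o(\ell_n\log\ell_n)$. Then the powers of the level $\alpha_n$ tests based on $Z_A$ and $Z_C$ tend to 0.*

By Lemma 1, the NP test needs only $O(\ell_n/\theta_n^2)$ observations here. So, for these alternatives and levels, both tests have intermediate efficiency 0. Taking $\theta_n=1$ and $\ell_n=\epsilon n$ shows that their Bahadur efficiency under $F_1$ is 0 as well.

## 7. Discussion

Lockhart (1991) showed that overweighted tails lead to Pitman efficiency 0. Ćmiel et al. (2019) found intermediate efficiency 0 for the untruncated supremum Anderson–Darling statistic under light-tailed alternatives. The present results separate the role of the weight from that of the nonlinear form of a statistic. A very heavy weight is needed for the best guarantee (Proposition 3), but it is not enough (Theorem 4). With the form (3.1) it gives a guarantee that holds for all tails (Theorem 1).

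The scope of the results is limited in three ways.

- They are asymptotic as the level tends to 0, and they do not rank tests at a fixed level.
- The guarantee concerns monotone alternatives. By (2.2) and (4.3), the efficiency of $\mathcal H_n$ is small when the profile oscillates rapidly.
- Theorem 3 is a statement about $\mathbb W_R$ with $R$ fixed. It does not cover data-driven Neyman tests (Inglot and Ledwina, 1996) or tests based on the least concave majorant of $\hat F_n$ (Groeneboom and Pyke, 1983). It shows that a guarantee above $1/2$ requires leaving the class of weighted statistics and their finite monotone combinations.

## Appendix: Proofs

The letter $C$ denotes constants that may depend on the fixed direction.

### A.1. Proof of Lemma 1

Let $L=\prod_if(U_i)$. The test rejecting when $L\ge1/\alpha$ has level $\alpha$. Every level $\alpha$ test has power at most $P_F\{\log L>(1-\epsilon/2)\ell\}+e^{-\epsilon\ell/2}$. Under $F$, $\log L$ has mean $nK(F)$ and variance $o(\ell\,nK(F))$. Both assertions follow from Chebyshev's inequality. $\square$

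### A.2. Properties of the kernel $\Psi$

For $u,t\in(0,1)$ write
$$
r=\frac ut,\qquad \bar r=\frac{1-u}{1-t},\qquad w=\log\frac r{\bar r},\qquad b=b(w)=\frac w{1-e^{-w}},\qquad \bar b=b(-w).
$$
Expressions are extended to $w=0$ by continuity. The number 1 lies between $r$ and $\bar r$, and
$$
r-\bar r=\frac{u-t}{t(1-t)},\quad b=\frac{wu(1-t)}{u-t},\quad \bar b=\frac{wt(1-u)}{u-t}=b-w=be^{-w},\quad (1-e^{-w})b'=1-\bar b. \tag{A.1}
$$
It follows that $b'>0$ and $b'(w)+b'(-w)=1$. Hence $0<b'<1$. Since $be^{-w}=\bar b$ decreases, also $b'<b$.

Differentiating (3.1) gives
$$
\psi:=\partial_u\Psi=\frac{1-2t}{2t(1-t)}-\frac{(1-2u)w}{2(u-t)}=\frac{1-\bar b}{2t}+\frac{b-1}{2(1-t)}. \tag{A.2}
$$
Thus $\psi$ has the sign of $u-t$. Moreover $\Psi(t,t)=0$ and $\Psi(1-u,1-t)=\Psi(u,t)$.

Let $\gamma(u,t)=(r-\bar r)/w=r/b$ be the logarithmic mean of $r$ and $\bar r$. It lies between them, and it extends continuously by $\gamma(0,t)=\gamma(1,t)=0$. Put
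$$
\Pi(u,t)=\int_t^u\log\gamma(v,t)\,dv,\qquad \zeta(u)=\arcsin\sqrt u .
$$
Since $|x|\le\frac\pi2|\sin x|$ for $|x|\le\pi/2$,
$$
2\{\zeta(u)-\zeta(v)\}^2\le5\Big\{\sqrt{u(1-v)}-\sqrt{v(1-u)}\Big\}^2. \tag{A.3}
$$

**Lemma A.1.** *Let $u,v\in[0,1]$ and $t\in(0,1)$.*

(a) $t(1-t)\{\sqrt{\Psi(u,t)}-\sqrt{\Psi(v,t)}\}^2\le2\{\zeta(u)-\zeta(v)\}^2$.

(b) *With $x=r-\bar r$ we have $\Psi(u,t)\le5\min(|x|,x^2)$. Also $\Psi(u,t)=\frac18x^2\{1+O(|x|)\}$ as $x\to0$, uniformly in $t$.*

(c) $\Psi(u,t)\le1-\gamma(u,t)-\partial_t\Pi(u,t)$.

*Proof.* (a) By symmetry it suffices to bound $\partial_u\sqrt\Psi$ for $u>t$. Fix $t$, and regard $m=u(1-u)$ and
$$
\omega=t(1-t)\psi=\tfrac12\{(1-t)(1-\bar b)+t(b-1)\}
$$
as functions of $w\ge0$. Then $du/dw=m$, $0\le2\omega'\le1$ and $0\le\omega\le(1+tw)/2$.

If $u\le1/2$, then $w\le\log(1/t)$ and so $\omega\le1$. Therefore, for all $u>t$,
$$
(\omega^2m)'=\omega m\{2\omega'+(1-2u)\omega\}\le2\omega m .
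$$
Integration gives $\omega^2m\le2t(1-t)\Psi$. This says that $\sqrt{t(1-t)}\,\partial_u\sqrt\Psi\le\sqrt2\,\zeta'(u)$, and (a) follows.

(b) By (a) with $v=t$ and (A.3), $\Psi\le5(\sqrt r-\sqrt{\bar r})^2$. Since $\max(r,\bar r)\ge1$, this proves the bound. For small $x$ we have $w=x\{1+O(|x|)\}$ and $t(1-t)\psi=\frac14w\{1+O(|w|)\}$. Integration in $u$ gives the expansion.

(c) Put $\tilde\psi=-\partial_t\log\gamma-\partial_u\gamma$. From $\gamma=(u-t)/\{t(1-t)w\}$ we get
$$
t(1-t)\tilde\psi=\frac{t(1-t)}{u-t}+1-2t-\frac2w+\frac{u-t}{u(1-u)w^2}.
$$
By (A.1), the right side equals $w^{-1}\{(1-t)(b-2+1/b)+t(\bar b-2+1/\bar b)\}$. Comparing with (A.2), we obtain
$$
w(\tilde\psi-\psi)=\frac{g(w)}t+\frac{g(-w)}{1-t},\qquad g(w)=b-2+\frac1b-\frac w2(1-\bar b).
$$

We claim that $g\ge0$. Multiplying $g(w)$ by the nonnegative number $2we^w(e^w-1)$ gives
$$
g_1(w)=e^{2w}(w^2-4w+2)+e^w(w^3+w^2+4w-4)+2 .
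$$
Here $g_1(0)=0$ and $g_1'(w)=we^wg_2(w)$, where $g_2(w)=e^w(2w-6)+w^2+4w+6$. We have $g_2(0)=g_2'(0)=0$ and $g_2''(w)=2\{1-(1-w)e^w\}\ge0$. So $g_2\ge0$, hence $g_1\ge0$, and the claim follows.

Since $w$ has the sign of $u-t$ and $\gamma(t,t)=1$, for $0<u<1$ we conclude that
$$
\Psi(u,t)\le\int_t^u\tilde\psi(v,t)\,dv=1-\gamma(u,t)-\int_t^u\partial_t\log\gamma(v,t)\,dv .
$$
The function $\partial_t\log\gamma=-1/t+(b'/b)/\{t(1-t)\}$ is bounded in $v$, locally uniformly in $t$. Thus the last integral equals $\partial_t\Pi(u,t)$ for all $u\in[0,1]$, and the inequality extends to $u=0,1$ by continuity. $\square$

The first relation in (3.3) follows from (b), (2.2) and dominated convergence. For the second, write $K(F_\theta)=\int\varkappa(\theta a)$, where $\varkappa(x)=(1+x)\log(1+x)-x\le x^2$.

### A.3. Proof of Proposition 1

Suppose first that $f$ is bounded away from 0 and infinity. Then so are $r$ and $\bar r$ in the region between the diagonal and the graph of $F$.

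In particular $\Pi(F(t),t)$ vanishes at both ends of $(0,1)$. Its derivative is $f\log\gamma+\partial_t\Pi$. By Lemma A.1(c) and the inequality $f\log\gamma-\gamma\le f\log f-f$,
$$
J(F)\le\int_0^1(1-\gamma+f\log\gamma)\,dt\le K(F).
$$

Now let $F$ be monotone. At $u=F(t)$, the numbers $r$ and $\bar r$ are the averages of $f$ over $(0,t)$ and $(t,1)$. So $f(t)$ lies between them. Put $P=\log\bar r+b$ and $Q=\bar rb$. The affine function $x\mapsto Px-Q$ agrees with $x\log x$ at $r$ and at $\bar r$. By convexity, $f\log f\le Pf-Q$.

By (A.1) and (A.2),
$$
\partial_tP+\partial_uQ=\frac{1-b}{1-t}-\frac{(1-e^{-w})b'}t=-2\psi .
$$
Since $P=Q=1$ on the diagonal, it follows that
$$
\frac d{dt}\int_t^{F(t)}P(v,t)\,dv=Pf-Q-2\Psi(F(t),t).
$$
The integral on the left vanishes at both ends. Hence $2J(F)=\int(Pf-Q)\ge K(F)$.

For general $F$, interpolate $F$ linearly between the points $j/m$, and mix the result with the uniform law, giving the latter weight $1/m$. The functions $G_m$ so obtained are of the kind just treated. They converge to $F$, and $K(G_m)\le K(F)$. Fatou's lemma gives $J(F)\le K(F)$.

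If $F$ is monotone, then $G_m$ is monotone and lies between the diagonal and $F$. Thus $K(G_m)\le2J(G_m)\le2J(F)$. Lower semicontinuity of $K$ completes the proof. $\square$

### A.4. Proof of Lemma 3

By Lemma A.1(a) and Minkowski's inequality, $|\sqrt{\mathcal H_n}-\sqrt{nJ(F)}|\le\xi_n$, where
$$
\xi_n^2=2n\int_0^1\frac{\{\zeta(\hat F_n(t))-\zeta(F(t))\}^2}{t(1-t)}dt. \tag{A.4}
$$
The square on the right of (A.3) is bounded both by $(u-v)^2/\{v(1-v)\}$ and by $u(1-v)+v(1-u)$. For $u=\hat F_n(t)$ and $v=F(t)$, its expectation is therefore at most $\min\{1/n,2F(1-F)\}$. Since $t(1-t)\le e^{-|y|}$,
$$
E_F\xi_n^2\le5\int_{\mathbb R}\min\{1,2nBe^{-\eta|y|}\}\,dy=\frac{10}\eta\{1+\log(2nB)\}. \tag{A.5}
$$
This proves (4.1). $\square$

### A.5. Proof of Lemma 2

(i) Let $0<x_1<\dots<x_n<1$ be the ordered sample. Since $|\log\gamma|\le|\log r|+|\log\bar r|$, we have $\Pi(0,0+)=\Pi(1,1-)=0$. Put $\lambda_j(t)=n\gamma(j/n,t)$. Integrating Lemma A.1(c) over the intervals where $\hat F_n$ is constant gives
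$$
\mathcal H_n\le n-\sum_{j=1}^{n-1}\int_{x_j}^{x_{j+1}}\lambda_j(t)\,dt+\sum_{i=1}^nn\int_{(i-1)/n}^{i/n}\log\gamma(v,x_i)\,dv .
$$

In the last sum, the term $i=1$ is at most $-\log\{x_1(1-x_1)\}$. The function $\gamma(v,t)/v=1/(tb)$ decreases in $v$. Hence the terms $i\ge2$ add up to at most
$$
\sum_{j=1}^{n-1}\log\frac{\lambda_j(x_{j+1})}j+n\int_{1/n}^1\log v\,dv
=\sum_{j=1}^{n-1}\log\lambda_j(x_{j+1})-\log(n-1)!-n+1+\log n .
$$
Consequently
$$
n!\,e^{\mathcal H_n}\le\frac{en^2}{x_1(1-x_1)}\prod_{j=1}^{n-1}\lambda_j(x_{j+1})\exp\Big\{-\int_{x_j}^{x_{j+1}}\lambda_j(t)\,dt\Big\}.
$$

The $j$th factor has integral at most 1 with respect to $x_{j+1}\in(x_j,1)$. The null density of the ordered sample is $n!$. Integrating out $x_n,\dots,x_2$, and then $x_1$, we obtain
$$
E_0\big[e^{\mathcal H_n};\ |\operatorname{logit}U_{(1)}|\le x\big]\le2en^2x .
$$
Also $P_0(|\operatorname{logit}U_{(1)}|>x)\le2ne^{-x}$. Markov's inequality now gives (3.4).

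(ii) By (i), the lower limit is at least 1. Take the direction with profile $(1-|y|/m)_+$. By (2.2) and (3.3), $K(F_\theta)/J(F_\theta)\to1+12/m^2$.

Choose $\theta\to0$ so that $nJ(F_\theta)\sim(1+\epsilon)x$. By Lemma 3, $P_{F_\theta}(\mathcal H_n\ge x)\to1$. Then (2.3) shows that the upper limit is at most $(1+\epsilon)(1+12/m^2)$. Let $\epsilon\to0$ and $m\to\infty$. $\square$

### A.6. Proof of Theorem 1

By the symmetry of $\Psi$ we may assume that every $F_n$ is concave. Fix $\epsilon>0$, and put $m=\lfloor cn\rfloor$, $M=\epsilon\ell_n$ and
$$
G_n(t)=\min\{F_n(t),e^Mt\}.
$$
This is a concave distribution function with $t\le G_n\le F_n$. It equals $e^Mt$ on an interval $[0,\tau_n]$, possibly with $\tau_n=0$, and it equals $F_n$ on $[\tau_n,1]$. Let $q_n=F_n(\tau_n)$. We first show that
$$
\liminf_{n\to\infty}mK(G_n)/\ell_n\ge1. \tag{A.6}
$$
Passing to subsequences, it suffices to consider two cases.

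Suppose that $mq_n\to\infty$. With $g=G_n'$ we have $K(G_n)=\int(g\log g-g+1)$, and the integrand is nonnegative. The interval $[0,\tau_n]$ contributes at least $q_n(M-1)$. This gives (A.6).

Suppose that $mq_n$ is bounded. Then $q_n\to0$, and $(1-q_n)^m$ is bounded away from 0. Let $\tilde F_n$ be $F_n$ conditioned on $(\tau_n,1]$. The type II error of a test based on $m$ observations under $\tilde F_n$ is at most $(1-q_n)^{-m}$ times its type II error under $F_n$. So the NP test against $F_n$ has power tending to 1 under $\tilde F_n$ as well. By (2.3), $mK(\tilde F_n)\ge(1-o(1))\ell_n$. For $M\ge1$,
$$
K(G_n)=q_nM+(1-q_n)\{K(\tilde F_n)+\log(1-q_n)\}\ge(1-q_n)K(\tilde F_n),
$$
and (A.6) follows again.

Now generate samples of size $n$ from $F_n$ and from $G_n$ by applying their quantile functions to the same uniform variables. Then $\hat F_n\ge\hat G_n$, so that
$$
\Psi(\hat F_n(t),t)\ge\Psi(\max\{\hat G_n(t),t\},t).
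$$
Since $G_n(t)\ge t$, replacing $\hat G_n$ by $\max\{\hat G_n,t\}$ does not increase $|\zeta(\hat G_n)-\zeta(G_n)|$. Lemma A.1(a) therefore gives
$$
\sqrt{\mathcal H_n}\ge\sqrt{nJ(G_n)}-\xi_n,
$$
where $\xi_n$ is (A.4) for the sample from $G_n$.

We have $G_n(1-G_n)\le e^Mt(1-t)$, so (A.5) yields $E\xi_n^2\le(10\epsilon+o(1))\ell_n$. By Proposition 1 and (A.6), $nJ(G_n)\ge(1-o(1))\ell_n/(2c)$. By (3.4), the critical value is at most $(1+o(1))\ell_n$. By Markov's inequality, the upper limit of the type II error is at most
$$
10\epsilon\big/\{(2c)^{-1/2}-1\}^2 .
$$
Since $\epsilon$ is arbitrary, the proof is complete. $\square$

### A.7. Proof of Theorem 2

Write $J=J(F_\theta)$, $K=K(F_\theta)$ and $f=1+\theta a$. By Lemma A.1(b) and Fatou's lemma, $J\ge\theta^2/C$ for small $\theta$. By Proposition 1 and convexity, $J\le K\le\theta K(F_1)\to0$.

*The NP test.* On the set $\{f\le\theta^{-4/(p-1)}\}$ we have $f\log^2f\le C\log(1/\theta)(f\log f-f+1)$. On its complement, $f\log^2f\le Cf^{(1+p)/2}\le C\theta^2f^p$. Hence $\int f\log^2f\le CK\log(1/\theta)=o(\ell K)$, and Lemma 1 gives the formula for $N_*$.

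*The test based on $\mathcal H_n$.* By Hölder's inequality, Lemma 3 applies with $\eta=1-1/p$ and $B=\|f_1\|_p^2$. Note that $\log(\ell/J)=o(\ell)$. Fix $\epsilon\in(0,1)$. Uniformly in $n\ge n_0:=\lfloor(1-\epsilon)\ell/J\rfloor$ we then have $\log n=o(nJ)$, and so $\mathcal H_n/(nJ)\to1$ in probability.

For $n\ge(1+\epsilon)\ell/J$, (3.4) shows that the critical value is eventually at most $nJ/(1+\epsilon/2)$. Thus the power tends to 1 uniformly in such $n$. For $n=n_0$ we have $\log n=o(\ell)$ and $\ell=o(n)$. By Lemma 2(ii) the critical value is eventually at least $(1-\epsilon/2)\ell$, and the power tends to 0. This proves (4.2).

Part (i) now follows from (3.3).

*Part (ii) for $\delta<1/2$.* Put $\nu=1/(1-\delta)\in(1,2)$. In the integrals over $(0,1/2)$ defining $K$ and $J$, substitute $t=\theta^\nu z$. For fixed $z$,
$$
\theta a(t)\to c_0z^{-1/\nu},\qquad r-1\to(c_0/\delta)z^{-1/\nu},\qquad\bar r\to1 .
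$$
By (3.1), the two integrands tend to $\varkappa(c_0z^{-1/\nu})$ and $\frac12\Lambda(-(c_0/\delta)z^{-1/\nu})$.

Both $|\theta a|$ and $|r-\bar r|$ are at most $Cz^{-1/\nu}$. Dominated convergence therefore applies, by Lemma A.1(b) and the bound $\varkappa(x)\le C\min(x^2,|x|^{(1+\nu)/2})$.

For an increasing smooth $h$ with $h(0)=0$ we have $\int_0^\infty h(c_0z^{-1/\nu})dz=c_0^\nu\int_0^\infty h'(x)x^{-\nu}dx$. Let $I=\int_0^\infty x^{1-\nu}(1+x)^{-1}dx$. Integration by parts gives
$$
\int_0^\infty\log(1+x)\,x^{-\nu}dx=\frac I{\nu-1},\qquad
\int_0^\infty\Big\{1-\frac{\log(1+x)}x\Big\}x^{-\nu}dx=\frac I\nu .
$$
Treating $(1/2,1)$ symmetrically, we obtain
$$
K\sim\theta^\nu(c_0^\nu+c_1^\nu)\frac I{\nu-1},\qquad J\sim\theta^\nu(c_0^\nu+c_1^\nu)\frac I{2\nu\delta^\nu}.
$$
Since $(\nu-1)/\nu=\delta$, this gives (4.4).

*Part (ii) for $\delta=1/2$.* Fix a small $\epsilon>0$. By the same bounds, the intervals $(0,\theta^2/\epsilon)$ and $(\epsilon,1/2)$ contribute $O(\theta^2)$ to both $J$ and $K$. On $(\theta^2/\epsilon,\epsilon)$, Lemma A.1(b) shows that both integrands equal $\theta^2t^{-1}\{c_0^2/2+o(1)\}$, where $o(1)$ is uniformly small for small $\epsilon$. Hence $J\sim K\sim(c_0^2+c_1^2)\theta^2\log(1/\theta)$, and $e_{\mathcal H}=1$. $\square$

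### A.8. Proof of Theorem 3

We use the Shapley–Folkman lemma (Starr, 1969) in the following form. Let $S_1,\dots,S_L\subset\mathbb R^d$. Every point of $\sum_j\operatorname{conv}S_j$ can be written as $\sum_jx_j$, where $x_j\in\operatorname{conv}S_j$ for all $j$, and $x_j\in S_j$ for all but at most $d$ indices.

The *tent* with apex $z\in\mathbb R$ is the concave function $\min\{te^{-z/2},(1-t)e^{z/2}\}$. Its profile is $e^{-|y-z|/2}$. In the inner product of $\|\cdot\|_*$, two such profiles have product $e^{-|z-z'|/2}$. So a sum $A$ of $m$ tents has $\|A'\|_2^2\ge m$.

**Step 1. The concave directions.** Let $k\ge2$ be an integer with $k^2>R$. Divide $\Delta=[0,k^4)$ into the blocks $\Delta_j=[jk^2,(j+1)k^2)$, $0\le j<k^2$. Let $d(y)$ be the distance from $y$ to $\{0,k^2,\dots,k^4\}$. Put
$$
S=\Big\{0,\frac1k,\dots,k-\frac1k\Big\},\qquad p(y)=\sum_{m\in\mathbb Z}e^{-|y-mk|/2},\qquad\Gamma_y(x)=\min\{5,\ x+5e^{-d(y)/2}\}.
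$$
The function $p$ has period $k$ and satisfies $|p'|\le p/2$. On $[0,k]$ it equals $(e^{-y/2}+e^{-(k-y)/2})/(1-e^{-k/2})$. Hence $\int_0^kp^2\to2$ as $k\to\infty$.

A pattern $\sigma$ declares at most $R$ blocks *empty*, and assigns a phase $\sigma_j\in S$ to every other block. Let $A_\sigma$ be the sum of the tents with apexes $jk^2+\sigma_j+mk$, $0\le m<k$, over the nonempty blocks. These functions form the set $\mathcal A$. They satisfy
$$
\|A_\sigma'\|_2^2\ge k^3-Rk. \tag{A.7}
$$

Each cell $[mk,(m+1)k)$ contains at most one apex, and $\sum_{m\ge0}e^{-mk/2}<2$. Therefore $A_\sigma^*\le5$. At a point of $\Delta_j$, the tents of the other blocks contribute at most $4e^{-d(y)/2}$. Define $\bar A_\sigma$ through its profile on $\Delta_j$:
$$
\bar A_\sigma^*(y)=\Gamma_y(p(y-\sigma_j)),\qquad\text{or}\qquad\bar A_\sigma^*(y)=\Gamma_y(0)\ \text{ if the block is empty}.
$$
Then $A_\sigma^*\le\bar A_\sigma^*$ on $\Delta$. On each of the two half-lines outside $\Delta$, $A_\sigma^*$ equals $e^{-d(y)/2}$ times a constant in $(0,2]$.

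**Step 2. Directions with half of the information.** Let $\lambda=e^{1/k}$. A second pattern $\rho$ declares at most $R$ blocks *full*, and assigns a phase $\rho_j\in S$ to every other block. On $\Delta_j$ put
$$
B_\rho^*(y)=\Gamma_y\big(\lambda p(y/k-\rho_j)\big),\qquad\text{or}\qquad B_\rho^*(y)=5\ \text{ if the block is full}.
$$
Outside $\Delta$ put $B_\rho^*=5e^{-d/2}$. This profile equals 5 at all endpoints of blocks, so it is continuous.

With $\chi(y)=(1-\operatorname{dist}(y,\Delta))_+$, define a Lipschitz direction $D=D_{\sigma\rho}$ by
$$
D^*=(1-\chi)A_\sigma^*+\chi\lambda^2B_\rho^* .
$$
It has three properties:

- $D^*=\lambda^2B_\rho^*$ on $\Delta$;
- $D^*=A_\sigma^*$ outside $[-1,k^4+1]$;
- $D^*\ge A_\sigma^*$ outside $\Delta$ and in neighborhoods of $0$ and $k^4$.

On one block, the squared $\|\cdot\|_*$-norm of $\lambda p(y/k-\rho_j)$ is at most
$$
\tfrac14\lambda^2(1+k^{-2})\,k\int_0^kp^2=k\{1/2+o(1)\},\qquad k\to\infty .
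$$
The norm of $5e^{-d/2}$ on a block is at most 5, and taking the minimum with 5 does not increase the norm. A full block contributes $O(k^2)$ to $\|D^*\|_*^2$, and the complement of $\Delta$ contributes $O(1)$. By (2.2), uniformly in the patterns,
$$
\|D_{\sigma\rho}'\|_2^2\le k^3\{1/2+o(1)\}. \tag{A.8}
$$

Since $c>1/2$, (A.7) and (A.8) allow us to fix $k$, and then $b_0$, so that
$$
\frac{b_0}2\max_{\sigma,\rho}\|D_{\sigma\rho}'\|_2^2<1<\frac{cb_0}2\min_\sigma\|A_\sigma'\|_2^2 .
$$
(A common rescaling of the directions, compensated in $b_0$, makes each $t+A_\sigma(t)$ a distribution function.)

For Lipschitz directions $\int f\log^2f=O(K(F_\theta))$. So Lemma 1 and (3.3) give (i). They also show that
$$
\max_{\sigma,\rho}\beta_*(n,\alpha_n,t+\theta_nD_{\sigma\rho})\to0. \tag{A.9}
$$

**Step 3. Choice of the patterns.** Fix a large $n$ and write $\theta=\theta_n$. Suppose that $\varphi_n$ uses $R_1$ statistics of sum type and at most $R-R_1$ of maximum type. Let $y_i=\operatorname{logit}(i/n)$, $I_j=\{i:y_i\in\Delta_j\}$ and $I=\bigcup_jI_j$. For each of the statistics, each $i\in I$ and $x\ge0$, put
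$$
h_i(x)=\phi_{ni}\Big(\frac in-\theta\lambda\sqrt{\frac in\Big(1-\frac in\Big)}\ \Gamma_{y_i}(x)\Big).
$$
Since $\theta\to0$ and $n\theta\to\infty$, the argument of $\phi_{ni}$ lies in $(0,(i-1)/n]$. Thus $h_i$ is nondecreasing, and it is constant for $x\ge5$.

For $s\in S$, the statistics of sum type give two vectors in $\mathbb R^{R_1}$,
$$
\mathbf a_j(s)=\sum_{i\in I_j}h_i\big(p(y_i-s)\big),\qquad\mathbf b_j(s)=\sum_{i\in I_j}h_i\big(\lambda p(y_i/k-s)\big).
$$
For each $i$, the sets $y_i-S$ and $y_i/k-S$ are, modulo $k$, translates of one grid with mesh $1/k$. Since $|p'|\le p/2$, there is a permutation $s\mapsto s'$ of $S$, depending on $i$, with $p(y_i-s)\le\lambda p(y_i/k-s')$. So the averages over $S$ satisfy $\bar{\mathbf a}_j\le\bar{\mathbf b}_j$ coordinatewise.

Apply the Shapley–Folkman lemma to $\sum_j\bar{\mathbf a}_j$. It provides phases $\sigma_j$ for all but at most $R_1$ blocks. Declare the remaining blocks empty, which can only lower their contributions. Apply the lemma also to $\sum_j\bar{\mathbf b}_j$ to obtain phases $\rho_j$. Declare the exceptional blocks full, which can only raise their contributions. If $R_1=0$, choose all phases arbitrarily. With
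$$
x_i=i/n-\theta\lambda\bar A_\sigma(i/n),\qquad x_i'=i/n-\theta\lambda B_\rho(i/n),
$$
we obtain, for every statistic of sum type,
$$
\sum_{i\in I}\phi_{ni}(x_i)\le\sum_{i\in I}\phi_{ni}(x_i'). \tag{A.10}
$$

For each statistic of maximum type, also declare full a block in which $\max_{i\in I}\phi_{ni}(x_i)$ is attained. This preserves (A.10), and at most $R$ blocks are now full. For these statistics (A.10) holds with maxima in place of sums.

**Step 4. Coupling.** Write $A=A_\sigma$ and $D=D_{\sigma\rho}$. Let $V_{(i)}$ be uniform order statistics. Define ordered samples from the two alternatives by
$$
U_{(i)}+\theta A(U_{(i)})=V_{(i)}=U_{(i)}'+\theta D(U_{(i)}').
$$
The event $\max_i|V_{(i)}-i/n|\le\theta\ell_n^{-1/4}$ has probability tending to 1. On this event, uniformly in $i$ and in the finitely many patterns,
$$
U_{(i)}=i/n-\theta A(i/n)+o(\theta),\qquad U_{(i)}'=i/n-\theta D(i/n)+o(\theta).
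$$

Let $i\in I$. The profiles $A^*$ and $B_\rho^*$ are bounded away from 0 on $\Delta$, and $\lambda>1$. Hence, for large $n$,
$$
x_i\le U_{(i)}\le(i-1)/n,\qquad U_{(i)}'\le x_i'\le(i-1)/n .
$$
Consequently $\phi_{ni}(U_{(i)})\le\phi_{ni}(x_i)$ and $\phi_{ni}(x_i')\le\phi_{ni}(U_{(i)}')$.

Let $i\notin I$. By Step 2, $D(U_{(i)})\ge A(U_{(i)})$ for large $n$. If equality holds, then $U_{(i)}'=U_{(i)}$. Otherwise $U_{(i)}'<U_{(i)}$ and $\operatorname{logit}U_{(i)}\in[-1,k^4+1]$. On this range $A$ is bounded away from 0, so $U_{(i)}\le(i-1)/n$. In both cases $\phi_{ni}(U_{(i)})\le\phi_{ni}(U_{(i)}')$.

Together with (A.10), this shows that each of the statistics is at least as large for the sample $U'$ as for the sample $U$. Therefore
$$
E_{t+\theta A}\,\varphi_n\le E_{t+\theta D}\,\varphi_n+o(1),
$$
and (ii) follows from (A.9). $\square$

### A.9. Proof of Proposition 2

For fixed $\kappa$, $\sqrt{\mathcal W_n(\kappa)}$ is a seminorm $\|u_n\|_\kappa$ of the uniform empirical process $u_n$. This seminorm is bounded by a multiple of the supremum norm. By (2.2), $\|A\|_\kappa^2\le\|a\|_2^2/2$. For a Brownian bridge $B$, Gaussian concentration therefore gives $P(\|B\|_\kappa>E\|B\|_\kappa+z)\le e^{-z^2}$.

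By Komlós, Major and Tusnády (1975), there are bridges $B_n$ and positive absolute constants such that, for all $z>0$,
$$
P(\sqrt n\,\|u_n-B_n\|_\infty>C_1\log n+z)\le C_2e^{-C_3z}.
$$
Since $\ell_n=o(n)$, it follows that $P(\|u_n-B_n\|_\infty>\epsilon\sqrt{\ell_n})=o(\alpha_n)$ for each $\epsilon>0$. So the critical value of $\mathcal W_n(\kappa)$ is at most $(1+o(1))\ell_n$. By a diagonal argument, the same holds for $\mathcal W_n(\kappa_n)$ with some $\kappa_n\to0$ depending only on the levels.

Let $c<1/2$, and suppose that $\beta_*(\lfloor cn\rfloor,\alpha_n,F_{\theta_n})\to1$. By (2.3) and Proposition 1, $nJ(F_{\theta_n})\ge(1-o(1))\ell_n/(2c)$. In particular $n\theta_n^2\to\infty$. Hence, for fixed $\kappa$,
$$
\mathcal W_n(\kappa_n)\ge\mathcal W_n(\kappa)=n\theta_n^2\{\|A\|_\kappa^2+o_P(1)\}.
$$
By (3.3), for sufficiently small $\kappa$ the right side exceeds the critical value with probability tending to 1. $\square$

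### A.10. Proof of Proposition 3

Let $\nu$ be the image of $t(1-t)\mu(dt)$ under the logit map, so that $\int A^2d\mu=\int(A^*)^2d\nu$. Applying the assumptions to tents gives
$$
\frac14\le q(z):=\frac12\int e^{-|y-z|}\nu(dy)\le\frac12 .
$$
For compactly supported Lipschitz $g$ we have $\int g^2d\nu\le\|g\|_*^2$. Average this inequality over the translates of $g$, with density $\frac12e^{-|z|}$. The result is
$$
\int g^2(q-\tfrac14)\,dy\le\int g'^2dy .
$$
Take $g(y)=(1-|y|/m)_+$ and let $m\to\infty$. The right side tends to 0, so $q=1/4$ almost everywhere. In the sense of distributions $\nu=q-q''$. Hence $\nu(dy)=dy/4$, which is the assertion. $\square$

### A.11. Proof of Theorem 4

*Critical values.* Let $s=\ell_n/(4n)$. The event $U_{(1)}>s$ has null probability at least $e^{-\ell_n/2}>\alpha_n$. On this event, for $i\le\ell_n/8$ we have $t_i\le s/2$, and so
$$
\operatorname{kl}(t_i,U_{(i)})\ge\frac{(U_{(i)}-t_i)^2}{2U_{(i)}}\ge\frac s8 .
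$$
Thus the critical value of $Z_A$ is at least $(\ell_n/32)\log(\ell_n/8)$.

For large $n$, the event $U_{(1)}\le4\alpha_n/n$ also has null probability greater than $\alpha_n$. On it, the first term of $Z_C$ is at least $\ell_n^2/2$. Hence both critical values are at least $\ell_n\log\ell_n/C$.

*The statistics under the alternative.* Write $\theta=\theta_n$ and $V_i=F_\theta(U_{(i)})$. These are uniform order statistics. Since $|\log(1+\theta a)|\le C\theta$, we have $|\operatorname{logit}U_{(i)}-\operatorname{logit}V_i|\le C\theta$.

The variable $\operatorname{logit}V_i$ is distributed as $\log Y_i-\log Y'_{n+1-i}$, where the subscripts are the shape parameters of independent standard gamma variables. Since $E\log^2\{Y_i/(i-3/4)\}\le C/i$, we get $EZ_C\le C(\log n+n\theta^2)$.

As a function of $\operatorname{logit}v$, $\operatorname{kl}(t,v)$ has first derivative $v-t$ and second derivative $v(1-v)$. Hence
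$$
\operatorname{kl}(t_i,U_{(i)})\le\operatorname{kl}(t_i,V_i)+C\theta|V_i-t_i|+C\theta^2V_i(1-V_i).
$$
We have $-E\log V_i=\sum_{j=i}^n1/j\le\log\{(n+1/2)/(i-1/2)\}$, and a symmetric bound holds for $1-V_i$. So $E\operatorname{kl}(t_i,V_i)\le1/(2n)$. Also $E(V_i-t_i)^2\le Ct_i(1-t_i)/n$ and $EV_i(1-V_i)\le Ct_i(1-t_i)$. Summation gives $EZ_A\le C(\log n+n\theta^2)$.

Both expectations are $o(\ell_n\log\ell_n)$. Markov's inequality completes the proof. $\square$
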